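# MEAN SQUARE CONSISTENCY OF LEAST SQUARES AND OF TREND REMOVAL

Claude

*Autonomous unpublished manuscript*

Let a real response $Y$ and a vector $X$ of $d$ covariates have finite second moments, the covariance matrix of $X$ being nonsingular. Stone (1977) left open when the linear least squares fit from a random sample converges in $L^2$ to the best linear predictor. He also left open when local averaging remains $L^2$ consistent after this fit has been removed as a trend. The first question is answered here with no further assumptions, the slope of least norm being used in singular samples. Either the mean squared error is infinite for every sample size $n>d$, or it tends to zero. An explicit integral test involving at most $d+1$ observations decides between the two. The same test is necessary and sufficient for trend removal with Stone's consistent nearest neighbor weights and trimmed local linear weights, and with any consistent probability weights if $X$ is bounded. For every unbounded $X$, however, there are a square integrable response and universally consistent probability weights for which trend removal has unbounded mean squared error. This includes Gaussian $X$, for which least squares itself always converges.

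*AMS subject classifications.* Primary 62J05, 62G08; Secondary 62G20.

*Key words and phrases.* Least squares, random design, consistency in mean square, trend removal, nearest neighbor weights, random simplices.

**1. Introduction.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. The distribution $\mu$ of $X$ will be called the *design*. It is assumed throughout that $E\|X\|^2<\infty$, that $EY^2<\infty$, and that $X$ has a nonsingular covariance matrix. The regression function $E(Y\mid X)$ need not be linear.

Let $\ell(x)=a_0+b_0\cdot x$ be the affine function minimizing $E(Y-\ell(X))^2$. Let $\hat\ell_n(x)=\hat a_n+\hat b_n\cdot x$ be the least squares fit to the first $n$ observations. If there are several such fits, the one with smallest $\|\hat b_n\|$ is taken. Put
$$R_n=E(\hat\ell_n(X)-\ell(X))^2 .$$
Given Borel weights $W_{ni}(X)=W_{ni}(X,X_1,\dots,X_n)$, the estimator obtained by *trend removal* and its risk are
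$$\tilde E_n(Y\mid X)=\hat\ell_n(X)+\sum_{i=1}^n W_{ni}(X)\big(Y_i-\hat\ell_n(X_i)\big),\qquad \tilde R_n=E\big(\tilde E_n(Y\mid X)-E(Y\mid X)\big)^2 .$$

Stone (1977) proved that suitable local averages $\sum_iW_{ni}(X)Y_i$ converge to $E(Y\mid X)$ in $L^2$ whatever the distribution. For trend removal he obtained only convergence in probability. His Section 5 closes by leaving open when $\tilde R_n\to0$, and even when $R_n\to0$. The purpose of this paper is to determine how far his conclusion can be strengthened.

The difficulty lies in samples that fall close to a hyperplane. They are exponentially rare, but the fitted slope on them can be arbitrarily large. The usual remedies are to truncate the estimator, to disregard an event of small probability, or to assume that $\mu$ gives little mass to thin slabs. The last assumption excludes every design with a discrete covariate, and it takes no account of the response.

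Theorem 1 of Section 2 gives a condition on the joint distribution that is necessary and sufficient for $R_n\to0$. When it fails, $R_n=\infty$ for every $n>d$. The main step is a lower bound, Proposition 2. The least squares slope is a weighted average of the slopes of interpolating planes, and the proposition shows that cancellation in this average cannot make the risk finite.

Section 3 characterizes the designs for which $R_n\to0$ for every square integrable response. Section 4 carries Theorem 1 over to trend removal, under a restriction on the weights, the design or the response. Section 5 shows that some such restriction is needed. Earlier work is discussed in Section 6, and the proofs occupy Sections 7–10.

**2. An integral test for least squares.** For $1\le q\le d$, a $q$-*simplex* is the convex hull of $q+1$ affinely independent points of $\mathbb R^d$. The $q$-dimensional volume of a $q$-simplex $T$ is denoted by $|T|$. For a positive integer $K$ put
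$$m_K(T)=\sup_{C\supset T}\Big(\frac{|T|}{|C|}\Big)^4\mu(C)^K,\tag{1}$$
where $C$ ranges over $q$-simplices. Thus $m_K(T)\le1$, and $m_K(T)$ is small unless some moderate enlargement of $T$ has appreciable probability. The simplices of bounded volume that contain a given simplex have bounded diameter. By compactness, $m_K$ is therefore upper semicontinuous in the vertices, and hence Borel.

Let $T_q$ be the convex hull of $X_1,\dots,X_{q+1}$. Expressions containing $m_K(T_q)$ are taken to be zero when these points are affinely dependent. Otherwise $\hat b_{q+1}$ is the gradient of the affine function on $T_q$ with values $Y_1,\dots,Y_{q+1}$ at the vertices. Put
$$I_q(K)=E\,\|\hat b_{q+1}\|^2m_K(T_q),\qquad I(K)=\sum_{q=1}^dI_q(K).$$
If every hyperplane has $\mu$-measure zero, only the term $q=d$ is present. The test is the condition that
$$I(K)<\infty\quad\text{for some }K.\tag{2}$$
Write $Z=(1,X)$, $\Sigma=EZZ'$ and $\varepsilon=Y-\ell(X)$.

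**THEOREM 1.** *The following are equivalent:*

(a) *$R_n\to0$;*

(b) *$R_n<\infty$ for at least one $n\ge d+1$;*

(c) *condition* (2) *holds.*

*More precisely, $R_n=\infty$ if $n\ge d+1$ and $I(n)=\infty$, while $R_n<\infty$ if $I(K)<\infty$ and $n\ge K+2d+3$. If* (2) *holds and $\tau=E\,\varepsilon^2Z'\Sigma^{-1}Z$ is finite, then $nR_n\to\tau$.*

The proof is in Section 7. It shows that finiteness of some $I_d(K)$ is necessary however the fit is defined in singular samples.

**EXAMPLE 1** (no noise, one covariate). If $d=1$ and $Y$ is a Lipschitz function of $X$, then $\hat b_2$ is bounded. Hence $R_n\to0$ for every design.

**EXAMPLE 2** (no noise, two covariates). Let $X=(U,V)$ have independent coordinates, with $U$ uniform on $[0,1]$ and $P(V\le t)=1/\log(1/t)$ for $0<t\le1/e$. Let $Y=U^2$. The design is bounded and has a density, and the response is a polynomial. Nevertheless $R_n=\infty$ for every $n\ge3$.

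To see this, take $t$ small and consider the event
$$U_1\le\tfrac15,\quad \tfrac25\le U_2\le\tfrac35,\quad U_3\ge\tfrac45,\quad V_1,V_3\le t/4,\quad t/2\le V_2\le t .$$
Its probability is of order $(\log(1/t))^{-4}$. On it, $X_2$ lies above the chord from $X_1$ to $X_3$ at a vertical distance between $t/4$ and $t$. Also $Y_2$ differs by at least $1/25$ from the value interpolated along the chord. Thus $\|\hat b_3\|\ge1/(25t)$ and $|T_2|\ge3t/40$. In (1) let $C$ have vertices $(0,0),(2,0),(0,2t)$. This gives $I(K)\ge c\,t^{-2}(\log(1/t))^{-K-4}$ with $c>0$ independent of $t$. Hence $I(K)=\infty$ for all $K$.

**3. Conditions on the design.** Call $\mu$ *stable* if $R_n\to0$ for every response with $EY^2<\infty$. Let $h_q$ be the distance from $X_1$ to the affine hull of $X_2,\dots,X_{q+1}$, and put
$$H_K(x)=\sum_{q=1}^dE\big(h_q^{-2}m_K(T_q)\mid X_1=x\big).$$
This function depends only on the design. The next theorem is proved in Section 8.

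**THEOREM 2.** (i) *The design is stable if and only if $H_K$ is $\mu$-essentially bounded for some $K$.*

(ii) *Suppose that $\operatorname{Var}(Y\mid X)$ is bounded away from zero and $E(\varepsilon^2\mid X)$ is bounded. Then $R_n\to0$ if and only if $EH_K(X)<\infty$ for some $K$.*

(iii) *Suppose that every hyperplane has $\mu$-measure zero. Then each of these two conditions on $H_K$ is equivalent to the existence of $c,\alpha>0$ such that*
$$P(|a+u\cdot X|\le t)\le ct^\alpha\qquad\text{for all }a\in\mathbb R,\ \|u\|=1,\ t>0.\tag{3}$$

(iv) *If $d=1$, the design is stable if and only if there are $c,\alpha>0$ such that $\mu([x,y])\le c(y-x)^\alpha$ for all points $x<y$ of the support of $\mu$.*

In particular, nonsingular Gaussian designs are stable. When a hyperplane has positive probability, the conditions in (i) and (ii) can differ.

**EXAMPLE 3** (a covariate that is often zero). Let $d=1$ and $\theta>0$. Let $X$ equal $0$ with probability $\frac12$, and otherwise have density $\theta x^{\theta-1}$ on $(0,1)$. By (iv) this design is never stable. For responses as in (ii), however, $R_n\to0$ exactly when $\theta>2$. This is checked at the end of Section 8.

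**4. Trend removal.** Following Stone, call $\{W_n\}$ *consistent* for the design $\mu$ if $\sum_iW_{ni}(X)Y_i\to E(Y\mid X)$ in $L^r$ for every $r\ge1$ and every response in $L^r$. Call it *universally consistent* if this is so for every distribution on $\mathbb R^d$. *Probability weights* are nonnegative and sum to one. Two bounds will be used, with constants $L$ and $M$ independent of $n$:
$$\sum_i|W_{ni}(X)|\le L\quad\text{almost surely},\tag{4}$$
$$E\sum_i|W_{ni}(X)|f(X_i)\le M\,Ef(X)\quad\text{for all Borel }f\ge0.\tag{5}$$
By Stone's Corollary 1, probability weights are consistent if and only if (5) holds for some $M$ and
$$\max_iW_{ni}(X)\to0,\qquad\sum_iW_{ni}(X)1_{\{\|X_i-X\|>a\}}\to0\tag{6}$$
in probability for every $a>0$.

**THEOREM 3.** *Let the weights satisfy* (4). *If* (2) *fails, then $\tilde R_n=\infty$ for every $n\ge d+1$. If* (2) *holds, and the weights are consistent and satisfy* (5), *then $\tilde R_n\to0$ in each of the following cases:*

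(i) *inequality* (5) *holds with one constant $M$ for all distributions on $\mathbb R^d$;*

(ii) *$X$ is bounded;*

(iii) *$E((Y-g(X))^2\mid X)$ is bounded for some affine function $g$.*

This is proved in Section 9.

Stone's nearest neighbor weights give the $i$th nearest point the weight $c_{ni}$, averaged over ties. Here $c_{n1}\ge\dots\ge c_{nn}\ge0$ sum to one, $c_{n1}\to0$, and $\sum_{i>\alpha n}c_{ni}\to0$ for each $\alpha>0$. The metric is Euclidean, or comes from a regular sequence of scales in the sense of his Section 3. These weights are consistent by his Theorem 2, and they satisfy (i) by his Proposition 11. His trimmed local linear weights built from them, with fixed trimming parameters, are bounded in absolute value by a constant multiple of them and are consistent by his Corollary 4.

**COROLLARY 1.** *For these nearest neighbor and trimmed local linear weights, $\tilde R_n\to0$ if* (2) *holds, and otherwise $\tilde R_n=\infty$ for every $n\ge d+1$.*

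**5. Unbounded designs.** One might expect trend removal to converge whenever both of its ingredients do. The next result, proved in Section 10, shows that this is false even for universally consistent weights. It also shows that no rate is possible in Theorem 1 on an unbounded design if only $EY^2<\infty$ is known.

**THEOREM 4.** *Suppose that $X$ is not essentially bounded, and let $r_n>0$ tend to zero. There are a response with $E(Y\mid X)=0$ and $EY^2=1$, and a universally consistent sequence of probability weights, such that*
$$\limsup_nR_n/r_n=\infty\qquad\text{and}\qquad\limsup_n\tilde R_n=\infty .$$

Theorems 1, 3 and 4 combine as follows.

**COROLLARY 2.** *Fix the design. Trend removal is $L^2$ consistent for every square integrable response and every universally consistent sequence of probability weights if and only if the design is stable and has bounded support.*

**6. Related work.** The limiting distribution of least squares under a misspecified model, from which the constant $\tau$ comes, is classical; see White (1980). Breiman and Freedman (1983) used the exact risk in the Gaussian model. For general designs, most bounds either hold with high probability (Hsu, Kakade and Zhang (2014), Oliveira (2016)) or concern a truncated fit (Györfi, Kohler, Krzyżak and Walk (2002), Cohen, Davenport and Leviatan (2013)). Such bounds do not decide whether $R_n$ is finite.

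The closest work is that of Mourtada (2022). For a correctly specified model with bounded conditional variance, he expressed the minimax risk through the expected trace of the inverse sample covariance matrix. He identified the small ball condition (3) as the condition that controls the negative moments of this matrix. He also bounded the expected risk under misspecification, assuming the small ball condition and additional moments. For a linear model with independent errors, the equivalence of convergence with (3) in Theorem 2(iii) is essentially his.

When a hyperplane has positive probability, Mourtada's minimax risk is infinite. That is a statement about the worst coefficient vector, and it leaves open the behavior under a fixed distribution. Theorem 1 covers each fixed distribution satisfying Stone's assumptions. It also obtains the limit of $nR_n$ without a small ball condition or fourth moments of $X$. No earlier necessary and sufficient condition in this generality, for either of Stone's questions, appears to be available.

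Identity (7) below goes back to Jacobi (1841). Wu (1986) gave the version for larger subsamples; see also Ben-Tal and Teboulle (1990) and Dereziński and Warmuth (2018). Enclosing a set in a dilate of its largest simplex is a standard device of convex geometry. The conditioning in Proposition 3 is the sample compression argument of Littlestone and Warmuth (1986). Gressman (2011) related negative moments of random determinants to the mass of ellipsoids, a condition similar in spirit to (1).

**7. Proof of Theorem 1.** For a nonempty finite index set $A$, let $b_A$ be the least squares slope of least norm computed from the observations in $A$. Let $\dim A$ be the dimension of the affine hull of $\{X_i:i\in A\}$. All least squares fits agree on this hull, and $b_A$ is the slope parallel to it. In particular $b_A=0$ if $\dim A=0$. Write $[n]=\{1,\dots,n\}$ and
$$\rho_{nq}=E\big(\|\hat b_n\|^2;\ \dim[n]=q\big).$$

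Suppose that $\dim[n]=q\ge1$. Let $u_i\in\mathbb R^q$ represent $X_i$ in orthonormal coordinates on the affine hull, and put $z_i=(1,u_i)$. For $A\subset[n]$ put $D_A=\det\sum_{i\in A}z_iz_i'$. Then $D_A>0$ exactly when $\dim A=q$. The letters $J$ and $J'$ will denote index sets of size $q+1$, and $T_J$ the convex hull of $\{X_i:i\in J\}$. Note that $D_J=(q!\,|T_J|)^2$.

**PROPOSITION 1.** *Suppose that $\dim[n]=q\ge1$. For nonempty $A\subset[n]$,*
$$D_A=\sum_{J\subset A}D_J,\qquad D_Ab_A=\sum_{J\subset A}D_Jb_J.\tag{7}$$
*For $q+1\le m\le n$,*
$$\|\hat b_n\|\le\max\{\|b_A\|:\ A\subset[n],\ \#A=m,\ \dim A=q\}.\tag{8}$$
*If $n>q+1$, then for each $J\subset[n]$,*
$$D_Jb_J=\sum_{B\subset J}(-1)^{\#B}D_{[n]\setminus B}\,b_{[n]\setminus B}.\tag{9}$$

**PROOF.** If $\dim A<q$, all terms in (7) vanish. Otherwise let $F_A$ be the matrix with rows $z_i$, $i\in A$. The first identity is the Cauchy–Binet formula for $\det F_A'F_A$. Let $F_A^{(l)}$ be $F_A$ with its $l$th column replaced by the responses. By Cramer's rule, $D_A$ times the $l$th fitted coefficient is
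$$\det F_A'F_A^{(l)}=\sum_{J\subset A}\det F_J\,\det F_J^{(l)}.$$
The term indexed by $J$ is $D_J$ times the $l$th coefficient fitted from $J$, and is zero if $D_J=0$. This proves (7).

Sum (7) over the sets $A$ of size $m$. Every $J$ is counted equally often, so $\hat b_n=\sum_AD_Ab_A/\sum_AD_A$. This gives (8).

Finally, substitute (7) into the right side of (9). The coefficient of $D_{J'}b_{J'}$ is $\sum_{B\subset J\setminus J'}(-1)^{\#B}$, which is one if $J'=J$ and zero otherwise. ∎

**PROPOSITION 2.** *For $1\le q\le d$ and $m\ge q+1$,*
$$\rho_{mq}\ge4^{-q-1}\binom{m+q+1}{q+1}^{-3}I_q(m).$$

**PROOF.** Put $n=m+q+1$, $N=\binom n{q+1}=\binom nm$ and $J=[q+1]$. Let $\pi=D_J/D_{[n]}$ if $\dim[n]=q$, and let $\pi=0$ otherwise.

Each set $[n]\setminus B$ in (9) has at least $m$ elements, and $D_{[n]\setminus B}\le D_{[n]}$. Apply (8) to those of these sets that have dimension $q$. The result is
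$$\pi^2\|b_J\|^2\le4^{q+1}\sum_{A\subset[n],\ \#A=m}\|b_A\|^21_{\{\dim A=q\}} .$$
Hence $E\pi^2\|b_J\|^2\le4^{q+1}N\rho_{mq}$.

Now condition on the observations in $J$. Suppose that $T_J$ is a $q$-simplex, and let $C$ be any $q$-simplex containing it. With conditional probability $\mu(C)^m$, the other $m$ covariates all lie in $C$. In that case $\dim[n]=q$, and $D_{[n]}\le N(q!\,|C|)^2$ by (7). Therefore the conditional expectation of $\pi^2$ is at least $N^{-2}(|T_J|/|C|)^4\mu(C)^m$. Take the supremum over $C$, multiply by $\|b_J\|^2$ and integrate. This gives $E\pi^2\|b_J\|^2\ge N^{-2}I_q(m)$. ∎

**PROPOSITION 3.** *For $1\le q\le d$ and $n\ge K+2q+2$,*
$$\rho_{nq}\le(q+2)^{4q}\binom n{q+1}^3I_q(K).$$

**PROOF.** Put $N=\binom n{q+1}$. If $T_{J'}$ is a $q$-simplex, let $C_{J'}$ consist of the points of its affine hull whose barycentric coordinates are all at least $-1$. This is a $q$-simplex of volume $(q+2)^q|T_{J'}|$.

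Suppose that $\dim[n]=q$, and let $J'$ maximize $|T_{J'}|$. Each barycentric coordinate of $X_i$ is, up to sign, the volume spanned by $q+1$ sample points divided by $|T_{J'}|$. Hence $X_1,\dots,X_n$ all lie in $C_{J'}$. By (7), Schwarz's inequality and the bound $D_{[n]}\ge D_{J'}$,
$$\|\hat b_n\|^2\le N\sum_J\Big(\frac{|T_J|}{|T_{J'}|}\Big)^4\|b_J\|^2 .$$
Summing over the possible maximizers gives
$$\|\hat b_n\|^21_{\{\dim[n]=q\}}\le N(q+2)^{4q}\sum_{J,J'}\|b_J\|^2\Big(\frac{|T_J|}{|C_{J'}|}\Big)^41_{\{X_1,\dots,X_n\in C_{J'}\}},$$
where a term is zero unless $T_J$ and $T_{J'}$ are both $q$-simplices.

Fix $J$ and $J'$, and condition on the observations in $J\cup J'$. At least $K$ observations remain. The conditional expectation of the indicator is thus at most $\mu(C_{J'})^K1_{\{T_J\subset C_{J'}\}}$. By (1), each of the $N^2$ terms has expectation at most $I_q(K)$. ∎

Put $Z_i=(1,X_i)$, $\varepsilon_i=Y_i-\ell(X_i)$, $S_n=\sum_1^nZ_iZ_i'$ and $\Delta_n=(\hat a_n-a_0,\hat b_n-b_0)$. Then $R_n=E\Delta_n'\Sigma\Delta_n$. The vector $(Z_i\cdot\Delta_n)_{i\le n}$ is an orthogonal projection of $(\varepsilon_i)_{i\le n}$, so
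$$\sum_i(Z_i\cdot\Delta_n)^2\le\sum_i\varepsilon_i^2.\tag{10}$$

**PROPOSITION 4.** *There is a $\gamma>0$ with the following property. Let $G_n$ be the event that the least eigenvalue of $S_n$ is at least $\gamma n$. For all large $n$, if $V\ge0$ is a function of a fixed set of at most $n/2$ observations, then $E(V;G_n^c)\le e^{-\gamma n}EV$.*

**PROOF.** The support of $Z$ spans $\mathbb R^{d+1}$. So for some $s>0$, the least eigenvalue of $S_{d+1}$ exceeds $s$ with a probability $p>0$. For large $n$, the observations not entering $V$ contain $k\ge n/(3d+3)$ disjoint blocks of size $d+1$. The least eigenvalue is superadditive. If $\gamma<sp/(6d+6)$, the event $G_n^c$ therefore implies that fewer than $kp/2$ of these blocks have least eigenvalue above $s$. The latter event is independent of $V$, and by Hoeffding's inequality its probability is at most $e^{-kp^2/2}$. It remains to take $\gamma$ small enough. ∎

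**PROPOSITION 5.** *Suppose that $E\|\hat b_m\|^2<\infty$ for some $m\ge d+1$. Then $R_n<\infty$ for $n>m$, and $E\|\Delta_n\|^2\to0$. If $\tau<\infty$, then $nR_n\to\tau$.*

**PROOF.** Let $n>m$. For every $i\le n$,
$$|\hat a_n|\le|\hat\ell_n(X_i)|+\|\hat b_n\|\,\|X_i\|,\qquad\hat\ell_n(X_i)^2\le\sum_jY_j^2 .$$
Let $i(A)$ be the first index outside $A$. By (8),
$$\hat a_n^2+\|\hat b_n\|^2\le2\sum_jY_j^2+\sum_{A\subset[n],\ \#A=m}\|b_A\|^2\big(1+2\|X_{i(A)}\|^2\big).$$
Every term on the right is integrable, by independence, so $R_n<\infty$. Every term involves at most $m+1$ observations, so Proposition 4 yields
$$E(\|\Delta_n\|^2;G_n^c)=O(n^me^{-\gamma n}).\tag{11}$$

On $G_n$, inequality (10) gives $\|\Delta_n\|^2\le(\gamma n)^{-1}\sum_i\varepsilon_i^2$, and these averages are uniformly integrable. Also $\Delta_n=S_n^{-1}\sum_iZ_i\varepsilon_i$ on $G_n$, and $EZ\varepsilon=0$. By the law of large numbers $\Delta_n1_{G_n}\to0$ almost surely. Hence $E\|\Delta_n\|^2\to0$.

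Suppose that $\tau<\infty$, and put $\zeta_n=n^{-1/2}\sum_iZ_i\varepsilon_i$. This converges in distribution to a normal vector with the same second moments, so $\|\zeta_n\|^2$ is uniformly integrable. On $G_n$, $n\|\Delta_n\|^2\le\gamma^{-2}\|\zeta_n\|^2$. Since $S_n/n\to\Sigma$, it follows that
$$nE(\Delta_n'\Sigma\Delta_n;G_n)\to\operatorname{tr}\big(\Sigma^{-1}E\varepsilon^2ZZ'\big)=\tau .$$
By (11), the contribution of $G_n^c$ is negligible. ∎

**PROOF OF THEOREM 1.** The risk $R_n$ is at least $E\|\hat b_n-b_0\|^2$ times the least eigenvalue of the covariance matrix of $X$. So if $n\ge d+1$ and $R_n<\infty$, then every $\rho_{nq}$ is finite, and $I(n)<\infty$ by Proposition 2. Thus (b) implies (c).

If $I(K)<\infty$, Proposition 3 shows that $E\|\hat b_m\|^2<\infty$ for $m=K+2d+2$. Proposition 5 then gives (a) and the remaining assertions. Clearly (a) implies (b). ∎

**8. Proof of Theorem 2.** Two inequalities will be used.

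**PROPOSITION 6.** *For every $K$,*
$$E\operatorname{Var}(Y\mid X)H_K(X)\le I(K)\le2d\|b_0\|^2+2(d+1)^2E\varepsilon^2H_K(X).$$

**PROOF.** Let $g_1,\dots,g_{q+1}$ be the gradients of the barycentric coordinates on $T_q$. Then $\|g_1\|=1/h_q$ and $\hat b_{q+1}=\sum_iY_ig_i$. The responses are conditionally independent given the covariates. So the conditional expectation of $\|\hat b_{q+1}\|^2$ is at least $h_q^{-2}\operatorname{Var}(Y_1\mid X_1)$, which gives the lower bound.

The vector $\sum_i\ell(X_i)g_i$ is an orthogonal projection of $b_0$. Hence
$$\|\hat b_{q+1}\|^2\le2\|b_0\|^2+2(q+1)\sum_i\varepsilon_i^2\|g_i\|^2 .$$
The upper bound follows by symmetry, since $m_K\le1$. ∎

The *width* $w(C)$ of a $d$-simplex $C$ is the least distance between two parallel hyperplanes enclosing it.

**PROPOSITION 7.** *If $T_d$ is a $d$-simplex, then*
$$h_d^{-2}m_K(T_d)\le4\sup_{C\supset T_d}\mu(C)^K/w(C)^2 .$$

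**PROOF.** A simplex $C\supset T_d$ contains the face of $T_d$ opposite $X_1$. It also contains a point at distance at least $w(C)/2$ from the hyperplane of that face. Comparing the two pyramids over this face gives $|T_d|/|C|\le2h_d/w(C)$. Since also $|T_d|/|C|\le1$, the result follows from (1). ∎

**PROOF OF THEOREM 2.** Part (ii) and the sufficiency in (i) follow from Proposition 6 and Theorem 1.

Suppose that no $H_K$ is essentially bounded. Then there are $f_K\ge0$ with $Ef_K(X)\le2^{-K}$ and $Ef_K(X)H_K(X)=\infty$. Let $Y=\xi\,(\sum_Kf_K(X))^{1/2}$, where $\xi$ is standard normal and independent of $X$. Then $EY^2\le1$, while $I(K)=\infty$ for all $K$ by Proposition 6. This proves (i).

In (iii), only $q=d$ contributes to $H_K$. Condition (3) gives $\mu(C)\le cw(C)^\alpha$. By Proposition 7, $H_K$ is then bounded, and hence integrable, for $K\ge2/\alpha$.

Conversely, suppose that $EH_K(X)<\infty$, and let $Y$ be standard normal and independent of $X$. By (ii), $E\|\hat b_n\|^2<\infty$ for some $n\ge d+1$. Given the covariates, $\hat b_n$ has covariance matrix $(\sum_i(X_i-\bar X)(X_i-\bar X)')^{-1}$, where $\bar X$ is the sample mean. If $|a+u\cdot X_i|\le t$ for all $i\le n$, the trace of this matrix is at least $1/(nt^2)$. Therefore
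$$P(|a+u\cdot X|\le t)^n\le nt^2E\|\hat b_n\|^2,$$
which is (3) with $\alpha=2/n$.

For (iv), suppose first that the stated inequality holds. An interval $C$ containing two points of the support can be shrunk to its extreme support points without losing mass. So $\mu(C)\le c|C|^\alpha$, and Proposition 7 again shows that some $H_K$ is essentially bounded.

Conversely, suppose that $H_K$ is essentially bounded. Let $x<y$ be in the support and put $\delta=y-x$. One half of $[x,y]$, say the right half, has mass at least $\mu([x,y])/2$. If $|X_1-x|<\delta/4$ and $X_2$ is in that half, then $h_1=|T_1|\ge\delta/4$ and $T_1\subset[x-\delta/4,y]$. Hence, for an absolute constant $c'>0$,
$$H_K\ge c'\delta^{-2}\mu([x,y])^{K+1}\quad\text{on }(x-\delta/4,\,x+\delta/4).$$
This interval has positive probability, so the inequality in (iv) holds with $\alpha=2/(K+1)$. ∎

It remains to check Example 3. On the event $X_1>0=X_2=\dots=X_n$, the conditional variance of $\hat b_n$ is at least a constant times $X_1^{-2}$. This is not integrable if $\theta\le2$.

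Now let $\theta>2$ and use Proposition 7 with $K=2$. If $0\notin C$, then $\mu(C)/|C|\le\theta$. If $0\in C$, then $|C|\ge\max(X_1,X_2)>0$. Since $E(X^{-2};X>0)<\infty$, it follows that $EH_2(X)<\infty$.

**9. Proof of Theorem 3.** A single observation can affect both the fitted slope and the weights given to the other observations. The next proposition controls this interaction by applying (5) to a slightly contaminated design.

**PROPOSITION 8.** *Suppose that* (5) *holds with the same $M$ for all distributions on $\mathbb R^d$. Then for $n\ge2$ and Borel $f,g\ge0$,*
$$\frac1nE\sum_{i\ne j}|W_{ni}(X)|f(X_i)g(X_j)\le eM\,Ef(X)\,Eg(X).$$

**PROOF.** Fix $x\in\mathbb R^d$. Put $\nu=(1-1/n)\mu+\delta_x/n$ and $\varphi=d\mu/d\nu$. For $j\ne i$, let $t_{ij}(x)$ be the expectation of $|W_{ni}(X)|f(X_i)$ when $X_j$ is set equal to $x$ and all the other covariates have distribution $\mu$. This number is unchanged if $X_i$ is given the distribution $\nu$ and $f$ is replaced by $f\varphi$.

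Let $E_\nu$ denote expectation when all $n+1$ covariates have distribution $\nu$. Fix $i$, and expand the product measure of the $n$ covariates other than $X_i$. Keep only the terms in which exactly one factor, belonging to some $X_j$, is $\delta_x/n$. This shows that
$$E_\nu|W_{ni}(X)|(f\varphi)(X_i)\ge\frac1n\Big(1-\frac1n\Big)^{n-1}\sum_{j\ne i}t_{ij}(x)\ge\frac1{en}\sum_{j\ne i}t_{ij}(x).$$
By (5) for $\nu$, the sum over $i$ of the left side is at most $M\int f\varphi\,d\nu=MEf(X)$. Now multiply by $g(x)$ and integrate with respect to $\mu$. ∎

**PROOF OF THEOREM 3.** Each residual $Y_i-\hat\ell_n(X_i)$ has absolute value at most $(\sum_jY_j^2)^{1/2}$. By (4), $\tilde E_n(Y\mid X)-\hat\ell_n(X)$ is therefore square integrable. Thus $\tilde R_n$ is finite if and only if $R_n$ is, and the first assertion follows from Theorem 1.

Suppose now that (2) holds. Write
$$\tilde E_n(Y\mid X)-E(Y\mid X)=\Big(\sum_iW_{ni}(X)\varepsilon_i-E(\varepsilon\mid X)\Big)+Z\cdot\Delta_n-\sum_iW_{ni}(X)\,Z_i\cdot\Delta_n .$$
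The first term tends to zero in $L^2$ by consistency, and the second by Theorem 1. The square of the third is at most $LQ_n$, where
$$Q_n=\sum_i|W_{ni}(X)|(Z_i\cdot\Delta_n)^2 .$$
By (10) and Proposition 4, $E(Q_n;G_n^c)\le Lne^{-\gamma n}E\varepsilon^2$ for large $n$. It remains to show that $E(Q_n;G_n)\to0$.

Put $V_n=\sum_i|W_{ni}(X)|\,\|Z_i\|^2$, so that $Q_n\le\|\Delta_n\|^2V_n$. By (4) and (5),
$$E(V_n-Ls)^+\le M\,E(\|Z\|^2;\|Z\|^2>s)\qquad\text{for }s\ge0 .$$
Hence $\{V_n\}$ is uniformly integrable.

In case (ii), $V_n$ is bounded, and the conclusion follows from $E\|\Delta_n\|^2\to0$.

In case (iii), on $G_n$ the squared distance between the coefficient vectors of $\hat\ell_n$ and $g$ is at most $(\gamma n)^{-1}\sum_i(Y_i-g(X_i))^2$. So the conditional expectation of $\|\Delta_n\|^21_{G_n}$ given the covariates is uniformly bounded. It also tends to zero in $L^1$. Its product with $V_n$ therefore tends to zero in $L^1$, as required.

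In case (i), let $\eta$ be any square integrable function of $(X,Y)$, with sample values $\eta_j$. On $G_n$ put $\Delta_n^\eta=S_n^{-1}\sum_jZ_j\eta_j$, and define a seminorm by
$$N_n(\eta)^2=E\Big(\sum_i|W_{ni}(X)|(Z_i\cdot\Delta_n^\eta)^2;\ G_n\Big).$$
It is to be shown that $N_n(\varepsilon)\to0$.

The numbers $p_{ij}=Z_i'S_n^{-1}Z_j$ form a projection matrix. Hence, on $G_n$,
$$\sum_jp_{ij}^2=p_{ii}\le\min\Big(1,\frac{\|Z_i\|^2}{\gamma n}\Big).$$
Separating the term $j=i$ in $Z_i\cdot\Delta_n^\eta=\sum_jp_{ij}\eta_j$ gives
$$(Z_i\cdot\Delta_n^\eta)^2\le2\eta_i^2+\frac{2\|Z_i\|^2}{\gamma n}\sum_{j\ne i}\eta_j^2 .$$
Condition on the covariates, and apply (5) and Proposition 8. The result is
$$N_n(\eta)^2\le2M\big(1+e\gamma^{-1}E\|Z\|^2\big)E\eta^2.\tag{12}$$

Now let $\eta=\varepsilon1_{\{|\varepsilon|\le s\}}$. Then $\Delta_n^\eta1_{G_n}$ is bounded in norm by $s\gamma^{-1/2}$, and it converges in probability to $v_s=\Sigma^{-1}EZ\eta$. Since $\{V_n\}$ is uniformly integrable,
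$$\limsup_nN_n(\eta)^2\le\|v_s\|^2M\,E\|Z\|^2 .$$
As $s\to\infty$, both $v_s$ and $E(\varepsilon-\eta)^2$ tend to zero. Applying (12) to $\varepsilon-\eta$ now shows that $N_n(\varepsilon)\to0$. ∎

**10. Proof of Theorem 4.** The response will be very noisy on rare sets at distance about $n^{1/2}$ from the origin. When such a set is sampled, the weights move to a point where the resulting error in the slope is magnified. A test of fit keeps this from disturbing other designs.

The lower bounds use only samples with $S_n$ nonsingular. On these the fitted function does not depend on the choice of affine coordinates. It may therefore be assumed that $\Sigma$ is the identity matrix $\mathrm{Id}$. Put $t_0=(2d+2)^{1/2}$, so that $P(\|Z\|\le t_0)\ge\frac12$.

Cover $\mathbb R^{d+1}\setminus\{0\}$ by finitely many Borel cones, in each of which any two vectors make an angle of at most $\pi/3$. One of them, $\Gamma$, satisfies $P(Z\in\Gamma,\|Z\|>t)>0$ for every $t$. Write $z=(1,x)$. For $k\ge1$ choose $t_k\ge2^{k+6}t_0$ so that
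$$F_k=\{x:\ z\in\Gamma,\ t_k\le\|z\|<2t_k\}$$
has positive probability.

Let $B_1,B_2,\dots$ enumerate the boxes in $\mathbb R^d$ with rational vertices. For given $k$, $n$ and $j\le n$, put $S^{(j)}=S_n-Z_jZ_j'$. Let $\Lambda_j$ be the event that the $n-1$ sample covariates other than $X_j$ have these three properties:

- $S^{(j)}$ is invertible and $\|n(S^{(j)})^{-1}-\mathrm{Id}\|\le\frac14$;
- at least one of them lies in $F_k$;
- their relative frequency in $B_l$ is within $1/(2k)$ of $\mu(B_l)$ for every $l\le k$.

For fixed $k$, both $1-P(\Lambda_j)$ and $nP(\|Z\|^2\ge n)$ tend to zero as $n\to\infty$. So there is an increasing sequence of integers $n_k\ge\max(4t_k^2,2k)$ such that $P(\Lambda_j)\ge\frac12$ when $n=n_k$, such that $r_{n_k}\le4^{-k}$, and such that the set
$$A_k=\{x:\ z\in\Gamma,\ n_k\le\|z\|^2<n_k+1\}$$
satisfies
$$0<n_k\mu(A_k)\le\mu(F_k).\tag{13}$$
Note that $A_k$ and $F_k$ are disjoint. Let $Y=\sigma(X)\xi$, where $\xi$ is standard normal and independent of $X$, and
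$$\sigma^2=\sum_k2^{-k}1_{A_k}/\mu(A_k).$$
Then $E(Y\mid X)=0$ and $EY^2=1$.

Let $\Omega_k$ be the event that $X_1,\dots,X_{n_k}$ include a point of $A_k$ and a point of $F_k$, and that their relative frequency in $B_l$ is within $1/k$ of $\mu(B_l)$ for every $l\le k$. If $n=n_k$ and $\Omega_k$ occurs, let $W_n$ put weight one on the first index $i^*$ with $X_{i^*}\in F_k$. In all other cases let $W_n$ be the uniform $\lceil n^{1/2}\rceil$ nearest neighbor weights in the Euclidean metric. Those weights are universally consistent by Stone's Corollary 3.

**PROPOSITION 9.** *The sequence $\{W_n\}$ is universally consistent.*

**PROOF.** Let the covariates have an arbitrary distribution $\nu$. The nearest neighbor weights satisfy (5) and (6). It is thus enough to show that $P(\Omega_k)\to0$, and that $E(f(X_{i^*});\Omega_k)\le M'Ef(X)$ for all $k$ and all $f\ge0$, with $M'$ depending only on $\nu$.

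Let $\nu=\mu$. By (13), $P(\Omega_k)\le\mu(F_k)\to0$. Given $X_j\in A_k$, the first of the other points to fall in $F_k$, if there is one, has distribution $\mu(\,\cdot\mid F_k)$. Summing over $j$ and using (13) gives
$$E(f(X_{i^*});\Omega_k)\le n_k\mu(A_k)\,Ef(X)/\mu(F_k)\le Ef(X).$$

Let $\nu\ne\mu$. Then $\nu(B_l)\ne\mu(B_l)$ for some $l$. By Hoeffding's inequality there is a $c>0$ such that $P(\Omega_k\mid X_i)\le e^{-cn_k}$ for all large $k$ and all $i\le n_k$. Hence $P(\Omega_k)\to0$, and for these $k$
$$E(f(X_{i^*});\Omega_k)\le n_ke^{-cn_k}Ef(X).$$
For each of the finitely many remaining $k$, the bound $n_kEf(X)$ suffices. ∎

**PROOF OF THEOREM 4.** Let $n=n_k$. Suppose that $X_j\in A_k$ and that $\Lambda_j$ occurs. Then $\Omega_k$ occurs, since one more point changes a relative frequency by at most $1/n$. Also $i^*\ne j$. The coefficient of $Y_j$ in $\Delta_n$ is
$$v=S_n^{-1}Z_j=\frac{(S^{(j)})^{-1}Z_j}{1+Z_j'(S^{(j)})^{-1}Z_j}.$$
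The denominator lies between $1$ and $4$. Both $Z_{i^*}$ and $Z_j$ lie in $\Gamma$, so $Z_{i^*}\cdot Z_j\ge\frac12\|Z_{i^*}\|\,\|Z_j\|$. The first property of $\Lambda_j$ now gives
$$\frac3{16n^{1/2}}\le\|v\|\le\frac2{n^{1/2}},\qquad Z_{i^*}\cdot v\ge\frac{t_k}{16n^{1/2}}.\tag{14}$$
The coefficient of $Y_j$ in $\tilde E_n(Y\mid X)$ is $(Z-Z_{i^*})\cdot v$. If $\|Z\|\le t_0$, then by (14) its absolute value is at least $t_k/(32n^{1/2})$.

Given the covariates, both estimators are linear in the responses, which are independent with mean zero. So the contributions of the $n$ responses to the mean squares add. Now $X_j$, $\Lambda_j$ and $X$ are independent, and $E(\sigma^2(X_j);X_j\in A_k)=2^{-k}$. Therefore
$$R_{n_k}\ge n\cdot2^{-k}\cdot\frac12\cdot\frac9{256n}=\frac9{512}\,2^{-k},\qquad\tilde R_{n_k}\ge n\cdot2^{-k}\cdot\frac14\cdot\frac{t_k^2}{1024n}\ge2^kt_0^2 .$$
Since $r_{n_k}\le4^{-k}$, both conclusions follow. ∎
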